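# Flow Matching Can Anticipate Drift: Minimax Rates of Every Order and Polylogarithmic Regret under Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flow-matching model trained on past batches lags behind a moving target. Under Wasserstein drift, the known dynamic regret is of order $T^{1/3}$, plus a multiple of the cumulative approximation error. We show that extrapolation removes this lag. Our learner, Extra-FM, refits the network by ordinary least squares on extrapolated labels and chooses a history length at each noise level. Fix a neural class, possibly nonconvex and misspecified. Simultaneously for every $k\ge1$, the regret against the best field of each round is $\widetilde O(1+T^{1/(2k+1)}V_k^{2/(2k+1)})$ plus fitting error, where $V_k$ is a $k$-th order Wasserstein variation. These rates are minimax optimal up to logarithms. If the target follows an unknown analytic flow, or an unknown diffusion with bounded measurable drift, and is sampled $T$ times over a fixed period, the regret is polylogarithmic in $T$. The regret bounds have no approximation term and allow uniform flow time. Ordinary regression behaves differently: it can force regret $T^{1/4}$ even when the data law is a quadratic polynomial in time.

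## 1 Introduction

In predictive flow matching, a learner must deploy a velocity field for today's target using only earlier batches. Srikanth and Aggarwal (2026) formulated this problem. They proved dynamic regret $\widetilde O(1+T^{1/3}V_\mu^{2/3})$ in the Wasserstein path length $V_\mu$, up to approximation and fitting costs. Their learner selects among fits to past data, so it follows the target from behind. Exact fits of this kind incur regret $\widetilde\Omega(T^{1/3})$ even for a Gaussian moving at constant speed (Proposition 4).

Can a generative model anticipate the motion instead? A scalar trend can be extrapolated by local polynomials. A neural velocity field presents three obstacles. The best field in a nonconvex class can jump while the target moves smoothly, so there is no smooth comparator path to extrapolate. Extrapolating the risk requires negative weights, which a least-squares routine does not accept. Finally, fast rates require errors that are small relative to the *current* distance between fields, and smoothness in time does not ensure this (Proposition 5).

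**Contributions.**

1. **Optimal rates of every order.** Without knowing any drift parameter, Extra-FM satisfies an oracle inequality at every round (Theorem 1). This gives the minimax rate for each order of Wasserstein variation (Theorem 2 and Proposition 3).
2. **Polylogarithmic regret under unknown dynamics.** For analytic particle motion, and for diffusions with bounded measurable drift, the regret falls from $T^{1/3}$ to $\operatorname{polylog}T$ (Theorem 3). The learner never estimates the dynamics. The guarantees transfer to the generated distribution (Corollary 1).
3. **Exact regret from ordinary least squares.** We place the negative weights in the labels and overshoot slightly at each refit. Averaging two consecutive fits then competes with the best field, with no approximation cost (Proposition 1).
4. **A complex base shift.** Risk comparisons extend holomorphically in the position of a data point, with a bound proportional to the current field distance (Lemma 3). This is what avoids the $T^{1/4}$ barrier of ordinary regression.

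## 2 Related Work

**Flow matching.** The objective is due to Lipman et al. (2023), Liu et al. (2023), and Albergo and Vanden-Eijnden (2023). From Srikanth and Aggarwal (2026) we take the protocol, the real base-shift identity, and the Gaussian family used in lower bounds. Their target-law theorem treats first-order variation, excludes uniform flow time, and pays $O(\log T)$ times the cumulative approximation error. It allows non-Gaussian bases and deploys a single network. We assume a Gaussian base and average four networks per noise band. Oko et al. (2023) use separate networks on dyadic noise bands, and Daras et al. (2025) use imperfect data only at high noise.

**Dynamic regret.** Our exponents are those of Baby and Wang (2020) for scalar sequences of bounded higher-order variation. Wang et al. (2026) treat higher-order comparator variation in online convex optimization. Both need a regular comparator path. Brock and Nagler (2026a) allow negative weights when the weighted mixture remains a probability measure, and they assume comparable norms across time. Brock and Nagler (2026b) control the movement of the optimum under local curvature. We make none of these assumptions. Our window selection follows Lepski (1990), as do the methods of Mazzetto and Upfal (2023) and Huang and Wang (2025). Lampert (2015) and Kim (2026) extrapolate the distributions themselves.

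**Aggregation.** Gaining a negative quadratic term by averaging is the idea behind the star estimator (Audibert, 2007), $Q$-aggregation (Dai et al., 2012), and the midpoint estimator (Kanade et al., 2024). We obtain this gain for a signed risk while calling only unweighted least squares over the original class.

## 3 Problem Setting

### 3.1 Sampling and Velocity Risk

Fix target laws $\mu_1,\dots,\mu_T$ on $\mathbb R^d$, with $T\ge2$. In round $t$ the learner deploys a field $v_t$ and then receives $m$ samples from $\mu_t$. All samples are independent. For independent $X_0\sim N(0,I_d)$, $X\sim\mu_t$ and $r\sim\lambda$, the regression example is
$$U=(\alpha(r)X_0+\beta(r)X,\ r),\qquad Z=\alpha'(r)X_0+\beta'(r)X.$$
Let $b_t(U)=\mathbb E_t[Z\mid U]$ be the ideal field. The loss $L_t(v)=\mathbb E_t\|v(U)-Z\|^2$ and the velocity risk $Q_t(v)=\mathbb E_t\|v(U)-b_t(U)\|^2$ differ by a constant. For a class $\mathcal V$, define
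$$F_t(v)=L_t(v)-\inf_{\mathcal V}L_t,\qquad \mathcal R_T=\sum_tF_t(v_t),\qquad \mathcal A_T=\sum_t\inf_{\mathcal V}Q_t .$$
These are the excess risk, the dynamic regret, and the cumulative approximation error.

### 3.2 Two Measures of Predictability

A *coupling* is a random sequence $(Y_1,\dots,Y_T)$ with $Y_t\sim\mu_t$. It is used only in the analysis. The learner never observes trajectories.

**Higher-order Wasserstein variation.** With $\nabla Y_t=Y_t-Y_{t-1}$, let
$$V_k=T^{k-1}\inf_{\text{couplings}}\ \sum_{t>k}\big(\mathbb E\|\nabla^kY_t\|^2\big)^{1/2}.$$
Gluing optimal couplings shows that $V_1=\sum_tW_2(\mu_t,\mu_{t+1})=V_\mu$. If $Y_t=Y(t/T)$ for a random curve with bounded $k$-th derivative, then $V_k=O(1)$.

**Local distance to analytic motion.** For $x=(x_0,\dots,x_n)$ and $s>0$, let
$$\mathsf d_s(x)=\min\Big\{1,\ \inf_q\max_{0\le i\le n}\|x_i-q(i)\|/s\Big\}.$$
Here $q$ ranges over holomorphic maps from $\{|z|<2n\}$ to $\mathbb C^d$ with $\|q(z)-q(0)\|\le s$. For $n<t$, put
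$$\mathcal E_t(n,s)=\inf_{\text{couplings}}\mathbb E\,\mathsf d_s(Y_t,Y_{t-1},\dots,Y_{t-n})^2 .$$
This quantity is nondecreasing in $n$. Neither measure depends on $\mathcal V$.

### 3.3 Assumptions

Fix $\delta\in(0,1)$ and put $\Lambda=\log(emT/\delta)$. The letters $C,c$ denote positive numerical constants.

**Assumption 1 (Tails).** A known $\kappa$ satisfies $\mathbb E\exp(\|X\|^2/\kappa^2)\le2$ under the base and under every $\mu_t$. Set $R=4\kappa\sqrt\Lambda$.

**Assumption 2 (Path and flow time).** The schedules $\alpha,\beta:[0,1]\to[0,1]$ are $C^1$, with $\alpha(0)=\beta(1)=1$, $\alpha(1)=\beta(0)=0$, and $|\alpha'|,|\beta'|\le c_Z$. For all $\sigma>0$, $\lambda\{\alpha\le\sigma\}\le c_\lambda\sigma$.

*Remark.* Uniform flow time qualifies with $c_\lambda=1$ for the linear and sine–cosine paths.

**Assumption 3 (Class).** The fields in $\mathcal V$ are measurable and bounded in norm by $B_v$. For a known $\Gamma\ge1$, some subset of size at most $e^\Gamma$ is a $1/(mT)$-net in the supremum norm on $\{\|x\|\le2R\}\times[0,1]$. Set $B=B_v+2c_ZR$ and $\rho=\Gamma/m$.

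*Remark.* The $P$-parameter networks of Srikanth and Aggarwal (2026) have $\Gamma=O(P\Lambda)$ at fixed architectural bounds.

**Assumption 4 (Fitting).** Given finitely many inputs and labels, a measurable routine returns a member of $\mathcal V$ whose unweighted mean squared error is within $\epsilon_{\rm opt}$ of the infimum.

*Remark.* This is the usual least-squares interface, but we call it with modified labels.

## 4 Main Results

### 4.1 The Learner: Extra-FM

**Noise bands.** For $1\le j\le J=\lceil\log_2(mT)\rceil$, let $\sigma_j=2^{-j}$. Band $j$ is $\{r:\sigma_j<\alpha(r)\le2\sigma_j\}$, and bands of $\lambda$-measure zero are discarded. For each band, every target sample is paired once with a fresh $X_0$ and a fresh $r$ drawn from $\lambda$ conditioned on that band.

**Windows.** Let $K=\lceil2\Lambda\rceil$, $H=16K^2$ and $n_0=4K^2$. The windows at round $t$ are $\mathcal N_t=\{n_0,2n_0,4n_0,\dots\}\cap[1,t-1]$. For each window $n$, Lemma 1 provides real weights with
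$$|w_i|\le H/n,\qquad \sum_{i=1}^nw_i\,p(i)=p(0)\quad\text{for every polynomial }p\text{ of degree at most }K.\tag{1}$$
Within a band, let $\mathbb P_{t-i}$ be the empirical mean over the batch of age $i$. Define
$$\widehat L_n(v)=\sum_{i=1}^nw_i\,\mathbb P_{t-i}\|v(U)-Z\|^2,\qquad \widehat N_n(f)=\frac1n\sum_{i=1}^n\mathbb P_{t-i}\|f(U)\|^2 .$$
Put $\epsilon_n=C_0B^2H^2(\Gamma+\Lambda)/(mn)$ for a sufficiently large numerical constant $C_0$.

> **Algorithm 1: Extra-FM.** Fix $v^\circ\in\mathcal V$. At round $t$, do the following in each band.
>
> 1. **Fit.** For each $n\in\mathcal N_t$, start from $u_0=v^\circ$. Obtain $u_{l+1}$ by least squares on the last $n$ batches, replacing each label of age $i$ by
> $$u_l(U)+\tfrac87\,nw_i\,\big(Z-u_l(U)\big).$$
> Stop at the first $l$ with $\widehat L_n(u_l)-\widehat L_n(u_{l+1})\le\epsilon_n$, and set $f_n=(u_l+u_{l+1})/2$.
> 2. **Select.** Let $\mathcal F=\{f_n:n\in\mathcal N_t\}$. For $(f,f')\in\mathcal F^2$ define
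> $$\Psi_n(f,f')=\max_{g\in\mathcal F}\Big\{\widehat L_n\big(\tfrac{f+f'}2\big)-\widehat L_n(g)+\tfrac1{16}\big[\widehat N_n(f-g)+\widehat N_n(f'-g)\big]\Big\}.$$
> Start with all pairs and visit the windows in increasing order. At window $n$, keep the surviving pairs with $\Psi_n\le\max\{9\epsilon_n,\min_{\rm survivors}\Psi_n\}$.
> 3. **Deploy** the midpoint of the first remaining pair on this band.
>
> Outside the bands, or if $\mathcal N_t$ is empty, deploy $v^\circ$.

With probability at least $1-\delta$, every round uses $O(mT\log(mT))$ fitting calls.

### 4.2 Theoretical Guarantees

Theorems 1–3 and Corollary 1 hold under Assumptions 1–4, on a single event of probability at least $1-\delta$. The notation $\widetilde O$ hides constants depending on $k$ and polynomials in $\Lambda,B_v,c_Z,c_\lambda,\kappa$. Dimension enters only through these scales and $\Gamma$. Assumption 1 forces $\kappa\ge\sqrt d$.

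**Theorem 1 (Every-round oracle inequality).** *Let $s_j=\sigma_j/(1000\sqrt\Lambda)$. For every $t\le T$,*
$$F_t(v_t)\le Cc_\lambda B^2\Lambda^5\sum_{j=1}^J\sigma_j\min\Big\{1,\ \min_{n_0\le n<t}\Big[\frac\rho n+\mathcal E_t(n,s_j)\Big]\Big\}+\epsilon_{\rm opt}.\tag{2}$$
*An empty minimum is $+\infty$.*

Within an admissible window, the learner pays for the departure from analytic motion and pays nothing for the displacement itself.

**Theorem 2 (Rates of every order).** *Simultaneously for all $k\ge1$,*
$$\mathcal R_T\le\widetilde O\Big(1+\rho+V_k^{1/k}+\rho^{\frac{2k}{2k+1}}\,T^{\frac1{2k+1}}\,V_k^{\frac2{2k+1}}\Big)+T\epsilon_{\rm opt}.$$

For fixed $m$ and $T^{-1/2}\le V_k\le T^k$, the last term inside $\widetilde O$ dominates. Bounded speed gives $T^{1/3}$, bounded acceleration gives $T^{1/5}$, and so on.

**Theorem 3 (Unknown dynamics).** *Let $\mu_t$ be the law of $Y(t\Delta)$, where $\Delta>0$.*

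*(a) Suppose that almost surely $Y$ extends holomorphically to all complex times within distance $1$ of $[0,T\Delta]$, with $\|Y'\|\le S$ there. Then*
$$\mathcal R_T\le\widetilde O\big((1+\rho)(1+(1+S)T\Delta)\big)+T\epsilon_{\rm opt}.$$

*(b) Suppose that $dY=\psi(Y)\,du+dW$, where $W$ is a standard Brownian motion and $\psi$ is Borel with $\|\psi\|\le S$. Then*
$$\mathcal R_T\le\widetilde O\big((1+\rho)(1+S^2T\Delta)\big)+T\epsilon_{\rm opt}.$$

After rescaling time, part (a) covers any analytic ODE whose trajectories stay in a compact set, including chaotic and partially observed systems. The targets may be singular. In part (b), an initial envelope $\kappa_0\ge\sqrt d$ gives $\kappa=O(\kappa_0+ST\Delta+\sqrt{dT\Delta})$. Over a fixed period $T\Delta$, both bounds equal the stationary cost $\widetilde O(1+\rho)$, plus fitting error.

**Corollary 1 (Generation).** *Let $\lambda$ be uniform, and let every field in $\mathcal V$ be $L_x$-Lipschitz in space. Let $\widehat\mu_t$ be the law generated by the ODE with field $v_t$. Then*
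$$\sum_tW_2^2(\widehat\mu_t,\mu_t)\le e^{2L_x}(\mathcal A_T+\mathcal R_T).$$

**Lower bounds.** Appendix D proves three converses.

- For one fixed class and fixed $m$, Theorems 2 and 3(a) are optimal up to logarithms among all learners. The power of $m$ in the leading term of Theorem 2 is also optimal (Proposition 3).
- Selecting among polylogarithmically many nonnegatively weighted fits costs $\widetilde\Omega(T^{1/3})$ on an instance with $V_2=0$ (Proposition 4).
- Ordinary regression can cost $\Omega(T^{1/4})$ with a class of entropy $O(\log T)$ and a law that is quadratic in time (Proposition 5).

## 5 Proof Outline of the Main Results

Fix a band. In this section and in Appendix A, $\mathbb E_t$ and $L_t$ refer to examples from that band.

### 5.1 Extrapolating Risk Comparisons

Define
$$N_t(f)=\mathbb E_t\|f(U)\|^2,\qquad A_t(f,g)=\mathbb E_t\langle f(U),g(U)-Z\rangle,$$
and let $\widehat A_n(f,g)=\sum_iw_i\mathbb P_{t-i}\langle f,g-Z\rangle$. Then
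$$L_t(u)-L_t(v)=N_t(u-v)+2A_t(u-v,v)=2A_t\big(u-v,\tfrac{u+v}2\big).\tag{3}$$

**Lemma 1 (Extrapolation weights).** *Weights satisfying (1) exist for every $n\ge n_0$.*

Define the *defect* $D_t(n)$ as the least $D\ge0$ such that
$$\Big|\sum_iw_iA_{t-i}(f,g)-A_t(f,g)\Big|\ \vee\ \max_i\big|N_{t-i}(f)-N_t(f)\big|\le\frac{N_t(f)}{64}+D.\tag{4}$$
We require (4) for every window of length at most $n$ in $\mathcal N_t$, with $i$ running over that window, and for all measurable $f,g$ with $\|f\|_\infty\le2B_v$ and $\|g\|_\infty\le B_v$. Thus $D_t(n)$ is nondecreasing in $n$.

Put $\eta_n=\epsilon_n+2D_t(n)$. Let $\mathcal W$ be the set of averages of eight members of $\mathcal V$, with repetitions allowed.

**Lemma 2 (Relative accuracy).** *With probability at least $1-\delta$, all sampled endpoints have norm at most $R$, and*
$$|\widehat A_n(f,g)-A_t(f,g)|\ \vee\ |\widehat N_n(f)-N_t(f)|\le N_t(f)/32+\eta_n\tag{5}$$
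*for all bands, rounds $t$, windows $n\in\mathcal N_t$, $f\in\mathcal W-\mathcal W$ and $g\in\mathcal W$.*

### 5.2 Fitting and Selection without Approximation Cost

The overshoot $8/7$ yields a negative multiple of the squared distance to any comparator. The midpoint yields a negative multiple of the squared distance between consecutive fits. These two terms absorb the relative errors in (5).

**Proposition 1 (One band).** *On the event of Lemma 2, the deployed field satisfies*
$$L_t(v_t)-\inf_{\mathcal V}L_t\le30\min_{n\in\mathcal N_t}\eta_n+\epsilon_{\rm opt}.$$

### 5.3 The Complex Base Shift

Fix $r$ in the band and $f,g$ as in (4), and write $\alpha=\alpha(r)$. Let $(U_x,Z_x)$ be the example with data point $x$. Averaging over the base noise alone, define
$$\mathsf a(x)=\mathbb E\langle f(U_x),g(U_x)-Z_x\rangle,\qquad \mathsf n(x)=\mathbb E\|f(U_x)\|^2 .$$

**Lemma 3 (Complex base shift).** *Let $\|x\|\le R$.*

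*(i) The map $h\mapsto\mathsf a(x+h)$ extends to an entire function on $\mathbb C^d$, bounded by $CB\sqrt{\mathsf n(x)}$ on $\{\|h\|\le\alpha\}$.*

*(ii) For real $h$ with $\|h\|\le3\alpha/(1000\sqrt\Lambda)$, we have $|\mathsf n(x+h)-\mathsf n(x)|\le\mathsf n(x)/64+CB^2e^{-\Lambda}$.*

Along an analytic path, part (i) makes $\mathsf a$ exponentially close to a polynomial in time, which (1) extrapolates exactly. A departure from the path costs its size times $\sqrt{\mathsf n(x)}$, so it enters (4) quadratically.

**Proposition 2 (From particle motion to risk).** *In band $j$,*
$$D_t(n)\le CB^2H^2\big[\mathcal E_t(n,s_j)+e^{-\Lambda}\big].$$

### 5.4 From Local Accuracy to Regret

Summing Propositions 1 and 2 over the bands proves Theorem 1. A discrete Taylor formula then bounds $\mathcal E_t$ by local $k$-th differences and gives Theorem 2. Each resulting term grows at most like $1/\sigma_j$, which the mass of the band cancels. For analytic paths, $\mathcal E_t$ vanishes on short windows. For diffusions we bound the defect directly, using the noise of the dynamics.

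## 6 Conclusion

Flow matching can exploit smooth drift of every order, even when the best network changes discontinuously and the class is misspecified. Under analytic or diffusive dynamics over a fixed period, tracking costs only logarithmic factors more than stationary learning. Non-Gaussian bases, optimal logarithmic factors, and guarantees for specific optimizers are not addressed here.

## Appendix A. Supporting Results and Proof of Theorem 1

### A.1 Proof of Lemma 1

Let $p$ be a real polynomial of degree at most $K$, and let $M=\max_{[0,n]}|p|$. Markov's polynomial inequality gives $|p'|\le2K^2M/n$ on $[0,n]$. Hence $|p|\ge M/2$ on a subinterval of length $n/(4K^2)\ge1$. This subinterval contains at least $n/(8K^2)$ positive integers, so
$$|p(0)|\le M\le\frac Hn\sum_{i=1}^n|p(i)| .$$
By Hahn–Banach, the functional $(p(i))_{i=1}^n\mapsto p(0)$ extends to $\ell_1^n$ with norm at most $H/n$. Its coefficients are the weights. ∎

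### A.2 Proof of Lemma 2

Each endpoint has norm above $R$ with probability at most $2e^{-16\Lambda}$. Thus all $mT(J+1)$ endpoints have norm at most $R$, except with probability at most $\delta/2$.

Multiply every summand by the indicator $G$ that both of its endpoints have norm at most $R$. On the preceding event this changes nothing. When $G=1$, the spatial input has norm at most $2R$ and $\|g-Z\|\le B$. Put
$$\bar N(f)=\frac1n\sum_i\mathbb E_{t-i}\,G\|f\|^2 .$$
For fixed $f,g$, the gated versions of $\widehat A_n$ and $\widehat N_n$ are sums of independent terms bounded by $2HB^2/(mn)$. In each sum the second moments add up to at most $H^2B^2\bar N(f)/(mn)$. By Bernstein's inequality and AM–GM, each sum is within
$$\bar N(f)/128+CH^2B^2y/(mn)$$
of its mean, except with probability $2e^{-y}$.

Take $y=24\Gamma+5\Lambda$. There are at most $e^{24\Gamma}$ pairs $(f,g)$ built from the net, and at most $JT^2$ choices of band, round and window. The total failure probability is at most $4JT^2e^{-5\Lambda}\le\delta/2$.

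Passing from the net to arbitrary $f,g$ changes each gated quantity by at most $CHB/(mT)$. Removing $G$ from the means changes them by at most $CHB^2e^{-8\Lambda}$, by Cauchy–Schwarz. For large $C_0$, both deviations are therefore at most $\bar N(f)/128+\epsilon_n$.

By (4), $\bar N(f)\le2N_t(f)+D_t(n)$. Also by (4), each mean is within $N_t(f)/64+D_t(n)$ of its round-$t$ counterpart. Adding these bounds gives (5). ∎

### A.3 Proof of Proposition 1

Write $L=L_t$ and $N=N_t$. We use the identity
$$L\big(\tfrac{u+v}2\big)=\tfrac12L(u)+\tfrac12L(v)-\tfrac14N(u-v).\tag{6}$$
If $u,v$ are averages of four members of $\mathcal V$, then (3) and (5) give
$$\big|\widehat L_n(u)-\widehat L_n(v)-L(u)+L(v)\big|\le N(u-v)/16+2\eta_n.\tag{7}$$

**Step 1: Fitting.** We have $|\widehat L_n|\le HB^2$, and each nonfinal iteration lowers $\widehat L_n$ by more than $\epsilon_n$. The loop thus stops after at most $mn$ calls.

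Up to an additive constant, $7/8$ times the least-squares objective at iteration $l$ is
$$\Phi(u)=\tfrac78\widehat N_n(u-u_l)+2\widehat A_n(u-u_l,u_l).$$
By (3) and (5),
$$\Big|\Phi(u)-\big[L(u)-L(u_l)-\tfrac18N(u-u_l)\big]\Big|\le\tfrac3{32}N(u-u_l)+3\eta_n .$$
Let $l$ be the final iteration and put $N_+=N(u_{l+1}-u_l)$. For every $v\in\mathcal V$ we have $\Phi(u_{l+1})\le\Phi(v)+\epsilon_{\rm opt}$. Since $3/32<1/8$, it follows that
$$L(u_{l+1})-\tfrac7{32}N_+\le L(v)+6\eta_n+\epsilon_{\rm opt}.$$
The stopping rule and (7) give $L(u_l)\le L(u_{l+1})+N_+/16+3\eta_n$. By (6),
$$L(f_n)\le L(u_{l+1})-\tfrac7{32}N_++\tfrac32\eta_n\le\inf_{\mathcal V}L+8\eta_n+\epsilon_{\rm opt}.\tag{8}$$

**Step 2: A pair that passes the tests.** For $f,f',g\in\mathcal F$, write $\bar f=(f+f')/2$ and $\Sigma=N(f-g)+N(f'-g)$. Then $N(\bar f-g)\le\Sigma/2$. By (5) and (7), the expression maximized in $\Psi_n(f,f')$ lies between
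$$L(\bar f)-L(g)-3\eta_n\quad\text{and}\quad L(\bar f)-L(g)+\Sigma/8+3\eta_n.\tag{9}$$
Let $\pi^\star=(f,f')$ minimize $\frac12L(f)+\frac12L(f')-\frac18N(f-f')$ over $\mathcal F^2$. Compare its value with the average of the values at $(g,f')$ and $(f,g)$. Using (6), this gives $L(\bar f)+\Sigma/8\le L(g)$ for every $g\in\mathcal F$. Hence $\Psi_n(\pi^\star)\le3\eta_n$ for every window.

**Step 3: Selection.** Let $n'$ be the first window with $D_t(n')>\epsilon_{n'}$, and set $n'=\infty$ if there is none. For $n<n'$ we have $3\eta_n\le9\epsilon_n$, so $\pi^\star$ survives window $n$. It is therefore still present when any window $n\le n'$ is visited.

For these windows, the final pair has $\Psi_n\le\max\{9\epsilon_n,3\eta_n\}\le9\eta_n$. Taking $g=f_n$ in (9) and applying (8) bounds its excess risk by $20\eta_n+\epsilon_{\rm opt}$.

For $n>n'$, use the bound at $n'$ together with $\eta_{n'}\le3D_t(n')\le3D_t(n)\le\frac32\eta_n$. ∎

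### A.4 Proof of Lemma 3

We first record a consequence of Cauchy–Schwarz. Suppose $\ell=dP/dQ$ satisfies $\mathbb E_Q\ell^2\le2$ and $Q(|\ell-1|>\gamma)\le2e^{-2\Lambda}$. Splitting on this event gives
$$|P\phi-Q\phi|\le\gamma\,Q\phi+Ce^{-\Lambda}\qquad\text{for all }0\le\phi\le1.\tag{10}$$

For real $h$, put $\theta=\beta h/\alpha$ and $\omega=\beta'-\alpha'\beta/\alpha$. Moving $x$ to $x+h$ has the same effect as replacing $X_0$ by $X_0+\theta$ and adding $\omega h$ to the label. This is the base-shift identity of Srikanth and Aggarwal (2026). With $E_\theta=\exp(\theta\cdot X_0-\theta\cdot\theta/2)$, a Gaussian change of variables gives
$$\mathsf a(x+h)=\mathbb E\big[f(U_x)\cdot(g(U_x)-Z_x-\omega h)\,E_\theta\big],\qquad \mathsf n(x+h)=\mathbb E\big[\|f(U_x)\|^2E_\theta\big].$$

*(i)* With bilinear dot products, the first formula defines an entire function of $h\in\mathbb C^d$. If $\|h\|\le\alpha$, then $\|\theta\|\le1$ and $\|\omega h\|\le2c_Z$. Moreover,
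$$\mathbb E|E_\theta|^4=\exp\big(6\|\mathrm{Re}\,\theta\|^2+2\|\mathrm{Im}\,\theta\|^2\big)\le e^6 .$$
The $L^4$ norm of $g-Z_x-\omega h$ is at most $CB$. Hölder's inequality with exponents $2,4,4$ proves (i).

*(ii)* Here $\|\theta\|\le0.003/\sqrt\Lambda$. Hence $\mathbb EE_\theta^2\le2$, and $|\theta\cdot X_0|\le0.006$ except with probability $2e^{-2\Lambda}$. Apply (10) with $\gamma=1/64$ and $\phi=\|f(U_x)\|^2/(4B^2)$. ∎

### A.5 Proof of Proposition 2

Since $\mathcal E_t$ is nondecreasing, it suffices to check (4) for the window $n$ itself. Put $s=s_j$. Fix $r$ in the band and a path $x=(x_0,\dots,x_n)$ with all $\|x_i\|\le R$. We claim that
$$\Big|\sum_iw_i\mathsf a(x_i)-\mathsf a(x_0)\Big|\vee\max_i|\mathsf n(x_i)-\mathsf n(x_0)|\le\frac{\mathsf n(x_0)}{64}+CB^2H^2\big[\mathsf d_s(x)^2+e^{-\Lambda}\big].\tag{11}$$
If $\mathsf d_s(x)=1$, this follows from $|\mathsf a(x_i)|,\mathsf n(x_i)\le CB^2$.

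Otherwise, take $\gamma\in(\mathsf d_s(x),1)$ and an admissible $q$ with $\|x_i-q(i)\|\le\gamma s$ for all $i$. Then $\|q(z)-x_0\|\le2s$ and $\|x_i-x_0\|\le3s$. Since $\alpha>\sigma_j$, Lemma 3(ii) bounds the second quantity in (11).

Let $M=CB\sqrt{\mathsf n(x_0)}$ be the bound in Lemma 3(i). By Cauchy's estimate, $\mathsf a$ is $2M/\alpha$-Lipschitz on the complex ball of radius $\alpha/2$ about $x_0$. Thus $|\mathsf a(x_i)-\mathsf a(q(i))|\le M\gamma$.

The function $\mathsf a\circ q$ is holomorphic and bounded by $M$ on $|z|<2n$. Its Taylor polynomial of degree $K$ is therefore within $M2^{-K}\le Me^{-\Lambda}$ of it on $|z|\le n$. By (1),
$$\Big|\sum_iw_i\mathsf a(x_i)-\mathsf a(x_0)\Big|\le(1+H)M(\gamma+e^{-\Lambda}).$$
Applying AM–GM and letting $\gamma\downarrow\mathsf d_s(x)$ proves (11).

Now substitute $x_i=Y_{t-i}$ for any coupling, and average over the path and over $r$. The path leaves the ball of radius $R$ with probability at most $2Te^{-16\Lambda}$. The $L^2$ norms of $\mathsf a(Y_{t-i})$ and $\mathsf n(Y_{t-i})$ are at most $CB^2$, so such paths contribute at most $CHB^2e^{-\Lambda}$. Taking the infimum over couplings finishes the proof. ∎

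### A.6 Proof of Theorem 1

Every band has excess risk at most $CB^2$. Given an integer $n\in[n_0,t)$, round it down to a window, losing at most a factor of two. We have $H\le C\Lambda^2$, $\Gamma+\Lambda\le2\Gamma\Lambda$ and $e^{-\Lambda}\le\rho/n$. Propositions 1 and 2 therefore bound the excess risk in band $j$ by
$$CB^2\Lambda^5\big[\rho/n+\mathcal E_t(n,s_j)\big]+\epsilon_{\rm opt}.$$

Band $j$ has mass at most $2c_\lambda\sigma_j$. The loss of any single field is at least the mass-weighted sum of the bandwise infima, so we may sum these bounds. The remaining flow times have mass at most $c_\lambda/(mT)$ and contribute at most $Cc_\lambda B^2/(mT)$. The term $j=1$ of (2) absorbs this contribution. ∎

## Appendix B. Proof of Theorem 2

**Step 1: Local variation.** Fix a coupling. Let $d_t=(\mathbb E\|\nabla^kY_t\|^2)^{1/2}$ for $t>k$, and $d_t=0$ otherwise. Put
$$V=T^{k-1}\sum_td_t,\qquad M_t=\sum_{u\le t}\frac{d_u}{t-u+1}.$$
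Then $\sum_{l<\ell}d_{t-l}\le\ell M_t$ for $\ell\le t$, and $\sum_tM_t\le\Lambda VT^{1-k}$. Jensen's inequality gives
$$\sum_tM_t^a\le T(\Lambda VT^{-k})^a\qquad(0<a\le1).\tag{12}$$

**Step 2: Polynomial paths.** For $t>k$, let $q$ be the random polynomial of degree less than $k$ with $q(i)=Y_{t-i}$ for $0\le i<k$. The discrete Taylor formula reads
$$Y_{t-i}-q(i)=(-1)^k\sum_{l=0}^{i-k}\binom{i-l-1}{k-1}\nabla^kY_{t-l}.$$
Hence, for $\ell<t$, the variable $G_\ell=\max_{i\le\ell}\|Y_{t-i}-q(i)\|$ has $L^2$ norm at most $\ell^kM_t$.

There is a constant $\gamma_k\ge k$ with the following property. If $\ell\ge k$ and $\|q(i)\|\le2R$ for $i=0,\dots,\ell$, then $\|q'(z)\|\le\gamma_kR/\ell$ for complex $|z|\le\ell$. This follows from Lagrange interpolation at the nodes $a\lfloor\ell/k\rfloor$, $0\le a<k$.

Fix $s=s_j$ and put $\bar n=st/(4\gamma_kR)$. For an integer $1\le n\le\bar n$, take $\ell=\lceil2\gamma_kRn/s\rceil$. Then
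$$\max\{k,2n\}\le\ell\le3\gamma_kRn/s<t.$$
Suppose that $G_\ell\le R$ and that the path stays in the ball of radius $R$. Then $\|q(z)-q(0)\|\le s$ on $|z|<2n$. So $q$ is admissible and $\mathsf d_s\le G_n/s$. Markov's inequality now gives
$$\mathcal E_t(n,s)\le e^{-\Lambda}+\Big(\frac{\ell^kM_t}R\Big)^2+\Big(\frac{n^kM_t}s\Big)^2\le e^{-\Lambda}+2\Big(\frac{nu_t}s\Big)^{2k},\qquad u_t=3\gamma_kRM_t^{1/k}.$$

**Step 3: Choice of window.** Put $p=2k/(2k+1)$ and $n_*=\rho^{1-p}(s/u_t)^p$, with $n_*=\infty$ if $u_t=0$. If $\bar n<n_0$, use the trivial bound $1\le n_0/\bar n$. Otherwise take
$$n=\big\lfloor\min\{\bar n,\max\{n_0,n_*\}\}\big\rfloor .$$
We have $\rho/n_*=(\rho u_t/s)^p$, which equals $(n_*u_t/s)^{2k}$ when $u_t>0$. Also $\min\{1,y^{2k}\}\le y$ for $y\ge0$. In both cases the minimum in (2) is therefore at most
$$C\Big[\frac{\rho+n_0}{\bar n}+\frac{n_0u_t}s+\Big(\frac{\rho u_t}s\Big)^p\Big].$$

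**Step 4: Summation.** Since $s_j^{-p}\le s_j^{-1}$ and $\sigma_j/s_j=1000\sqrt\Lambda$, summing over the $J\le2\Lambda$ bands gives
$$F_t(v_t)\le\widetilde O\Big(\frac{1+\rho}t+M_t^{1/k}+\rho^pM_t^{2/(2k+1)}\Big)+\epsilon_{\rm opt}.$$
Sum over $t$ using (12), and let $V\downarrow V_k$. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 1

### C.1 Analytic Motion

Let $n<t$ and $n\le s_j/(2(1+S)\Delta)$. The curve $q(z)=Y((t-z)\Delta)$ is admissible and matches the path exactly, so $\mathcal E_t(n,s_j)=0$. Take the largest such $n$ if it is at least $n_0$, and use the trivial bound otherwise. The minimum in (2) is then at most
$$C(\rho+n_0)\big[1/t+(1+S)\Delta/s_j\big].$$
Multiply by $\sigma_j$ and sum over bands and rounds. ∎

### C.2 Diffusions

For a sufficiently small numerical constant $c$, put $\tau=\min\{t\Delta,\ c/(S^2\Lambda)\}$. We show that, in every band,
$$D_t(n)\le CHB^2e^{-\Lambda}\qquad\text{whenever }n\Delta\le c\tau/(\sqrt d\,\Lambda).\tag{13}$$
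Let $p_u$ be the law of $Y(t\Delta-\tau+u)$, so that $\mu_{t-i}=p_{\tau-i\Delta}$. Let $P_u$ denote convolution with $N(0,uI_d)$.

**Step 1: Comparison of norms.** By Girsanov's theorem, the diffusion on $[0,\tau]$ has density $\exp(M-\langle M\rangle/2)$ with respect to Brownian motion started from $p_0$. Here $M$ is a continuous martingale with $\langle M\rangle\le S^2\tau\le c/\Lambda$. The density has second moment at most $2$. The exponential martingale inequality gives $|M|\le2\sqrt c$ except with probability $2e^{-2\Lambda}$. Thus (10), with $\gamma=1/256$, compares $p_u$ with $p_0P_u$ for all $u\le\tau$.

Next let $u=(1-y)\tau$ with $0\le y\le c/(\sqrt d\Lambda)$. The density of $N(0,uI_d)$ relative to $N(0,\tau I_d)$ has second moment $(1-y^2)^{-d/2}\le2$. At the point $\sqrt\tau G$, with $G$ standard normal, its logarithm is
$$-\frac y{2(1-y)}\big(\|G\|^2-d\big)+O(dy^2).$$
The chi-square tail bound gives $|\|G\|^2-d|\le7\sqrt d\Lambda$ except with probability $2e^{-2\Lambda}$. Thus (10), with $\gamma=1/256$, also compares $p_0P_u$ with $p_0P_\tau$.

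Chaining the three comparisons from $p_u$ to $p_\tau$ gives
$$|p_u\phi-p_\tau\phi|\le p_\tau\phi/64+Ce^{-\Lambda}\qquad(0\le\phi\le1).$$
Take $\phi=\mathsf n/(4B^2)$ and average over $r$. This bounds the second quantity in (4).

**Step 2: Analyticity in time.** We use the classical perturbation series, keeping track of the dimension. Let $\mathsf T_u=\psi\cdot\nabla P_u$. For bounded measurable $\phi$, Duhamel's formula states that
$$p_u\phi=p_0P_u\phi+\int_0^up_{u-v}(\mathsf T_v\phi)\,dv .$$
Iterating it yields
$$p_u\phi=\sum_{l\ge0}u^l\int p_0\big(P_{uy_0}\mathsf T_{uy_1}\cdots\mathsf T_{uy_l}\phi\big)\,dy_1\cdots dy_l,\tag{14}$$
where the integral is over $y_i>0$ with $y_0+\dots+y_l=1$.

For complex $z$ with argument $\vartheta\in(-\pi/2,\pi/2)$, the modulus of the heat kernel at time $z$ is $(\cos\vartheta)^{-d/2}$ times the real kernel at time $|z|/\cos\vartheta$. In the operator norm on bounded functions, it follows that
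$$\|P_z\|\le(\cos\vartheta)^{-d/2},\qquad\|\mathsf T_z\|\le S(\cos\vartheta)^{-(d+1)/2}|z|^{-1/2}.$$
If $|\vartheta|\le(d+1)^{-1/2}$, both cosine factors are at most $2$. The $l$-th term of (14) at $u=z$ is then holomorphic and bounded by $2(4S\sqrt{|z|})^l\|\phi\|_\infty$. For real times, the same bound controls the remainder of the iteration.

Hence (14) extends $u\mapsto p_u\phi$ holomorphically to the part of this sector where $|z|<1/(64S^2)$, with bound $4\|\phi\|_\infty$. For small $c$, this region contains the disc $|z-\tau|<2n\Delta$.

Take $\phi=\mathsf a\,\mathbf 1\{\|x\|\le R\}$, which is bounded by $CB^2$. Taylor approximation of degree $K$ and (1) give
$$\Big|\sum_iw_i\mu_{t-i}\phi-\mu_t\phi\Big|\le CHB^22^{-K}.$$
Removing the truncation costs at most $CHB^2e^{-\Lambda}$, by Cauchy–Schwarz. Averaging over $r$ completes the proof of (13).

**Step 3: Summation.** Apply Proposition 1 with the largest window allowed by (13), or use the trivial bound if there is none. Summing over the bands as in Appendix A.6 gives
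$$F_t(v_t)\le\widetilde O\big((1+\rho)\sqrt d\,(1/t+S^2\Delta)\big)+\epsilon_{\rm opt}.$$
Use $\sqrt d\le\kappa$ and sum over $t$. ∎

### C.3 Proof of Corollary 1

This is the standard stability argument; compare Albergo and Vanden-Eijnden (2023). The interpolation laws solve the continuity equation with the square-integrable field $b_t$. By the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1), they are the marginals of a random curve satisfying $\dot\gamma_r=b_t(\gamma_r,r)$.

The field $v_t$ is bounded and $L_x$-Lipschitz in space. Let $\widehat\gamma$ solve its ODE from $\gamma_0$. Grönwall's inequality gives
$$\|\widehat\gamma_1-\gamma_1\|\le e^{L_x}\int_0^1\|(v_t-b_t)(\gamma_r,r)\|\,dr .$$
Hence $W_2^2(\widehat\mu_t,\mu_t)\le e^{2L_x}Q_t(v_t)$. Sum over $t$. ∎

## Appendix D. Lower Bounds

The first two results use the following Gaussian family. Take $d=1$, uniform $\lambda$, $\alpha(r)=\cos(\pi r/2)$ and $\beta(r)=\sin(\pi r/2)$. Let
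$$\mu_t=N(\xi_t,1),\quad|\xi_t|\le1,\qquad\mathcal V=\{(x,r)\mapsto\beta'(r)\vartheta:|\vartheta|\le1\}.$$
Given $r$, the input and label are independent Gaussians with means $\beta\xi_t$ and $\beta'\xi_t$ and variances $1$ and $\pi^2/4$. Thus $b_t=\beta'\xi_t\in\mathcal V$ and $F_t=Q_t$. The class and all envelopes are fixed.

### D.1 Minimax Optimality

**Proposition 3.** *Consider any learner, deploying arbitrary measurable fields.*

*(a) For each $k\ge1$ and $0<V\le T^k/\sqrt m$, some Gaussian instance with $V_k\le V$ has*
$$\mathbb E\mathcal R_T\ge c_k\,m^{-\frac{2k}{2k+1}}\,T^{\frac1{2k+1}}\,V^{\frac2{2k+1}}.$$

*(b) For $\Delta\le1$, some Gaussian instance satisfying the hypothesis of Theorem 3(a) with $S=1$ has $\mathbb E\mathcal R_T\ge cT\Delta/m$.*

*Both bounds also hold for $\mathbb E\sum_tW_2^2(\widehat\mu_t,\mu_t)$, for any forecasts $\widehat\mu_t$.*

*Proof.* For real $n\ge1$ and $0<\gamma\le1/10$, put $h=\gamma/\sqrt{mn}$. Draw independent uniform signs $\zeta_j$ and set
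$$\xi_t=h\sum_{j=0}^{\lceil T/n\rceil}\zeta_j\,e^{-(t/n-j)^2}.$$
Then $|\xi_t|\le3h\le1$.

Fix $t$, choose $j$ with $|t/n-j|\le1/2$, and condition on the other signs. The two possible values of $\xi_t$ differ by at least $h$. The KL divergence between the two data laws is at most
$$2mh^2\sum_ue^{-2(u/n-j)^2}\le5mnh^2\le1/20.$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

For each $r$, the two input densities overlap in mass at least $0.3$. The two velocity risks of any field therefore sum to at least $0.3\,(h^2/2)\int_0^1\beta'^2\,dr$. Le Cam's two-point bound gives $\mathbb EF_t(v_t)\ge ch^2$ on average over the signs. The same holds for $W_2^2$, because the two targets are at $W_2$ distance at least $h$. Some sign sequence thus has expected total loss at least $c\gamma^2T/(mn)$.

For (a), the translation coupling gives $V_k\le C_kT^khn^{-k}$. Take $n=(T^k/(V\sqrt m))^{2/(2k+1)}$ and $\gamma=\min\{1/10,1/C_k\}$.

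For (b), take $n=1/\Delta$ and $Y(u)=G+h\sum_j\zeta_je^{-(u-j)^2}$ with $G\sim N(0,1)$. This curve is entire, and $|Y'|\le Ch\le1$ on $|\mathrm{Im}\,u|\le1$ for a small numerical $\gamma$. ∎

### D.2 Nonnegative Weights Lag Behind

**Proposition 4.** *Let $\xi_t=t/(2T)$, so that $V_2=0$. Suppose that at each round $t\ge2$ a learner selects, by any rule, one of at most $N$ exact weighted least-squares fits over $\mathcal V$ to past examples. Suppose the weights of each fit are nonnegative, not all zero, and depend only on the rounds and flow times of the examples. Then*
$$\mathbb E\mathcal R_T\ge c\,T^{1/3}m^{-2/3}N^{-2}.$$

Apart from its endpoint gate and inexact fitting, the learner of Srikanth and Aggarwal (2026) has this form with $N=O(\log T)$.

*Proof.* Condition on the flow times. Before clipping to $[-1,1]$, a fit with weights $c_i$ has parameter
$$\widehat\vartheta=\sum_ip_iZ_i/\beta'(r_i),$$
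where $p_i\propto c_i\beta'(r_i)^2$ is a probability vector. Let $a\ge1$ be the mean age under $p$. Then $\widehat\vartheta$ is Gaussian with mean $\xi_t-a/(2T)$ and variance $\varsigma^2\ge\sum_ip_i^2$.

At least half of the mass of $p$ lies on the at most $2ma$ examples of age at most $2a$. Hence $\varsigma^2\ge1/(8ma)$, and
$$\max\{a/(2T),\varsigma\}\ge\tau:=(16mT)^{-1/3}.$$
Whichever term attains the maximum, the density of $\widehat\vartheta$ is at most $1/(2\tau)$ within distance $\tau/2$ of $\xi_t$.

By a union bound, with probability at least $1/2$ none of the $N$ parameters is within $\tau/(2N)$ of $\xi_t$. Clipping preserves this because $|\xi_t|\le1/2$. Thus $\mathbb EF_t(v_t)\ge c\tau^2/N^2$. Sum over $t$. ∎

### D.3 Smoothness in Time Does Not Suffice for Ordinary Regression

**Proposition 5.** *For each $T\ge16$ there are a class of $O(T^{1/4})$ bounded predictors and a family of regression streams with the following properties. Round $t$ supplies one example from $P_{t/T}$, with label in $\{-1,1\}$. The map $u\mapsto P_u$ is a polynomial of degree two on $[0,1]$, with Fisher information at most $3$. Every learner, proper or improper, has expected square-loss dynamic regret at least $T^{1/4}/8000$ on some stream.*

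*Proof.* Let $M=\lceil4T^{1/4}\rceil\le T$ and $\epsilon=1/(8M^3)$. The inputs are $x\in\{0,\dots,M\}$. For $x\ge1$ put
$$p_u(x)=2\epsilon\big(1+(Mu-x)^2\big),$$
and give $x=0$ the remaining mass, which is at least $2/3$. Let $\zeta_0=0$, let $\zeta_1,\dots,\zeta_M$ be independent uniform signs, and set
$$P_u(x,y)=\tfrac12\big(p_u(x)+y\zeta_x\epsilon\big).$$
Each $x\ge1$ contributes at most $2(\partial_up_u(x))^2/p_u(x)\le2/M$ to the Fisher information, and $x=0$ contributes at most $3/8$.

The class is $\{\pm\frac14\mathbf 1_{\{x\}}:1\le x\le M\}$. For any predictor $v$,
$$L_u(v)-L_u(0)=\sum_x\big[p_u(x)v(x)^2-2\epsilon\zeta_xv(x)\big].\tag{15}$$
For every $u$, some $x\ge1$ has $p_u(x)\le4\epsilon$. The best member of the class therefore makes (15) at most $-\epsilon/4$.

Flipping $\zeta_x$ changes the law of the entire stream by KL divergence at most
$$\sum_t\frac{4\epsilon^2}{p_{t/T}(x)}\le2\epsilon\Big(1+\frac{\pi T}M\Big)\le\frac{10\epsilon T}M\le\frac1{200}.$$
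Let $\bar\zeta_x$ be the posterior mean of $\zeta_x$ before a given round. Convexity of total variation and Pinsker's inequality give $\mathbb E\bar\zeta_x^2\le\mathbb E|\bar\zeta_x|\le1/20$. Minimizing the conditional expectation of (15) over $v$ shows that its expected value for any learner is at least
$$-\sum_{x\ge1}\frac{\epsilon^2\,\mathbb E\bar\zeta_x^2}{p_u(x)}\ge-\frac\epsilon{20}\cdot\frac{1+\pi}2\ge-\frac\epsilon8 .$$
The expected regret, averaged over the signs, is thus at least $T\epsilon/8$. Since $M\le5T^{1/4}$, this is at least $T^{1/4}/8000$. ∎
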